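# Anchored Latent-Time Steering: Expected Information Gain without Guidance Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected information gain (EIG) of an experiment equals the cost of steering a diffusion prior to the posterior. When this cost is computed with diffusion posterior sampling (DPS), the existing guarantee contains the guidance error accumulated over all noise levels, which more computation does not reduce. We give a fully discrete estimator whose error involves the guidance only below a noise level of our choice, and we drop the assumption of bounded guidance. For a smooth forward map, Gaussian noise and an exact denoiser, the guidance term can then be made arbitrarily small at polynomial cost, for any belief with finite variance. The remaining bias is nonnegative and at most the information needed to name the posterior mode containing the true parameter. It is zero for log-concave posteriors and at most $\log K$ for mixtures of $K$ of them, at a cost independent of $K$. No algorithm making subexponentially many simulator calls can improve the coefficient of this term. A companion estimator gives a computable lower bound on the EIG.

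## 1 Introduction

Bayesian optimal experimental design (BOED) ranks experiments by their EIG. Informative experiments are the hardest to score: a prior contrastive estimate with $L$ inner samples never exceeds $\log(L+1)$ (Foster et al., 2021).

Diffusion priors offer a way around this ceiling. Anonymous (2027) inserts DPS guidance (Chung et al., 2023) into the MINDE identity (Franzese et al., 2024). Theorem 3 of that paper treats a continuous-time estimator with uniformly bounded guidance and gives the error rate

$$O_p\big(\varepsilon_T+\sqrt{\mathcal R_T}+\mathcal R_T+M^{-1/2}\big).\tag{1}$$

Here $\varepsilon_T$ is the guidance error up to the horizon $T$, $\mathcal R_T$ is a terminal residual, and $M$ counts outer samples. The first term is the obstacle. As we show, it stays away from zero in every informative linear experiment, even with a perfect prior model.

Our approach starts from the parameter that generated a simulated observation, which is an exact posterior sample. We anchor a Markov chain at this sample and run it only at low noise, where DPS is accurate. An autocorrelation of the chain measures the steering cost at high noise. The chain need not mix between modes, and we bound the resulting loss sharply.

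Earlier methods reduce guidance bias in other ways. The denoising-loss gap (Kong et al., 2023; Yu et al., 2025) replaces $\varepsilon_T$ by $\varepsilon_T^2/2$, which does not vanish either. Multilevel Monte Carlo (Goda et al., 2020) is consistent, but its constants involve moments of importance weights that can grow exponentially with dimension. Appendix A discusses these methods and the origins of our tools.

The contributions are:

- **A short-horizon error bound.** Theorem 3 replaces $\varepsilon_T$ by $\varepsilon_\tau$ for any $\tau\le T$, and accounts for discretization and score error. Its case $\tau=T$ already removes $\sqrt{\mathcal R_T}$ and the boundedness assumption from (1).
- **Removal of guidance bias at polynomial cost.** In Corollary 5, only the posterior's mode information remains.
- **Optimality and certification.** Theorem 6 shows that this remainder is unavoidable, with the same constant. Theorem 7 encloses the EIG in a computable interval.

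## 2 Problem Formulation

### 2.1 BOED

Fix a step $k$, a history $\mathcal H_{k-1}$ and a design $\xi$. Let $\theta\in\mathbb R^D$ follow the current belief $p(\theta\mid\mathcal H_{k-1})$, and let $Y\sim p(\cdot\mid\theta,\xi)$. Then $\mathrm{EIG}=I(\theta;Y)$. We assume $\mathbb E|\theta|^2<\infty$ and $\mathrm{EIG}<\infty$. As in the analysis behind (1), the outer samples are exact: we can draw independent copies of $(\theta,Y)$.

We write $H$ for Shannon entropy, $\mathrm h$ for differential entropy, $|\cdot|$ for the Euclidean or Frobenius norm, and $C$ for universal constants.

### 2.2 Steering-Cost Estimation

**Diffusion prior.** We use noise variance as time, so $\theta_t=\theta+W_t$ for an independent Brownian motion $W$. This reparameterization leaves the quantities in (1) unchanged. Let $s_t$ be the score of $\theta_t$. Whenever $(\theta,U)$ is independent of $W$, let $s_t^U$ be the score of $\theta_t$ given $U$. Put $J_t(U)=\mathbb E|s_t^U(\theta_t)|^2$ and $J_t=\mathbb E|s_t(\theta_t)|^2$. The exact guidance is $g_t^\star=s_t^Y-s_t$.

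**Proposition 1 (Tweedie, de Bruijn and MINDE identities; see Guo et al., 2005; Franzese et al., 2024).** *The function $J_t(U)$ is nonincreasing in $t$ and at most $D/t$. For $0<u<t$,*

$$s_t^U(\theta_t)=\frac{\mathbb E[\theta_u-\theta_t\mid\theta_t,U]}{t-u},\qquad \mathrm h(\theta_t\mid U)-\mathrm h(\theta_u\mid U)=\frac12\int_u^tJ_r(U)\,dr.\tag{2}$$

*Moreover, $\mathbb E|g_t^\star|^2=J_t(Y)-J_t$. With $\mathcal R_T=I(\theta_T;Y)$,*

$$\mathrm{EIG}=\mathcal R_T+\mathcal J_T,\qquad \mathcal J_T:=\frac12\int_0^T\mathbb E|g_t^\star|^2\,dt.\tag{3}$$

**Approximate guidance.** We are given measurable approximations $\hat s_t(x)$ and $\hat g_t(x;y)$. DPS takes $\hat g_t=\nabla_x\log p(y\mid m_t(x),\xi)$ for a denoiser $m_t$. With all fields evaluated at $(\theta_t,Y)$, define

$$\varepsilon_\tau^2=\int_0^\tau\mathbb E|\hat g_t-g_t^\star|^2\,dt,\qquad \eta^2=\int_{\tau/4}^T\mathbb E|\hat s_t-s_t|^2\,dt.$$

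Thus $\varepsilon_T$ is the quantity $\varepsilon_{\rm DPS}(\xi,T)$ of Anonymous (2027), whose analysis takes $\eta=0$.

## 3 Method

### 3.1 Anchoring for Information Gain

By (2), $J_t(Y)$ is the expected inner product of two copies of $(\theta_u-\theta_t)/(t-u)$ that are independent given $(\theta_t,Y)$. Forward simulation supplies one copy. We obtain the other by running a chain from the first. The two copies may remain in the same mode, and the following quantity measures the consequence.

A law has Poincaré constant at most $\Gamma$ if $\operatorname{Var}\psi\le\Gamma\,\mathbb E|\nabla\psi|^2$ for all smooth bounded $\psi$.

**Definition 2 (Mode information).** Let $Z$ be a random label such that $(\theta,Y,Z)$ is independent of $W$. Call $Z$ *$\Gamma$-admissible* if, for every $t\in[\tau,T]$, the law of $\theta$ given $(\theta_t,Y,Z)$ almost surely has Poincaré constant at most $\Gamma$. Set

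$$\mathcal M=\inf_{Z\ \Gamma\text{-admissible}}I(Z;\theta_\tau\mid Y,\theta_T).$$

Also let $\mathcal M_{\rm lc}$ be the infimum of $I(Z;\theta\mid Y)$ over labels for which $\theta$ given $(Y,Z)$ is log-concave. Point masses count as log-concave.

The label $Z=\theta$ is always admissible, so the definition places no restriction on the model. Conditioning a log-concave law on $\theta_t$ makes it $1/t$-strongly log-concave, and its Poincaré constant is then at most $t$. Hence

$$\mathcal M\le\mathcal M_{\rm lc}\quad\text{for }\Gamma\ge T.$$

If every posterior is a mixture of at most $K$ log-concave laws, then $\mathcal M_{\rm lc}\le\log K$. The components may overlap and may depend on $Y$. The estimator never uses them.

### 3.2 Monte Carlo Estimation for Candidate Designs

Choose a short horizon $0<\tau\le T$, a step $0<\omega\le\tau/8$, a mean chain length $N>0$ and a sample size $M$. Put

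$$S=N\omega,\qquad\Lambda=\log(T/\tau),\qquad\rho=\sqrt D+\sqrt{2\log M}.$$

Let $[x]$ denote projection onto the centered ball of radius $\rho$. One replicate has three stages.

**Forward noising.** Draw $(\theta,Y)$. Independently, draw $r$ uniformly on $(0,\tau)$, $w$ uniformly on $[\tau/4,\tau/2]$, and $t$ log-uniformly on $[\tau,T]$. Set $u=w-\omega$, and sample $\theta_r,\theta_u,\theta_t$ along one Brownian path.

**Anchored chain.** Draw an independent geometric variable $\nu\in\{0,1,\dots\}$ of mean $N$. Starting from $X_0=\theta_u$, perform $\nu$ updates

$$X_j'=X_j+\frac{\omega}{t-u}(\theta_t-X_j)+\sqrt{\frac{\omega(t-w)}{t-u}}\,\zeta_j,\tag{4}$$

$$X_{j+1}=X_j'+\omega\big(\hat s_w(X_j')+\hat g_w(X_j';Y)\big)+\sqrt\omega\,\zeta_j',\tag{5}$$

with fresh standard Gaussians $\zeta_j,\zeta_j'$. Step (4) follows the Brownian bridge toward $\theta_t$. Step (5) is one guided reverse step at the low level $w$.

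**Steering cost.** With $f(x)=(x-\theta_t)/\sqrt{t-u}$, compute

$$\Psi_{\rm lo}=\frac\tau2|\hat g_r(\theta_r;Y)|^2,\qquad 
\Psi_{\rm hi}=\frac{\Lambda t}{2(t-u)}\Big(\big\langle[f(X_0)],[f(X_\nu)]\big\rangle-\big|[\sqrt{t-u}\,\hat s_t(\theta_t)]\big|^2\Big).$$

The estimator $\hat I$ averages $\Psi_{\rm lo}+\Psi_{\rm hi}$ over $M$ independent replicates. It uses $O(M(N+1))$ score and guidance evaluations in expectation. When $\tau=T$, we have $\Psi_{\rm hi}=0$ and the chain is omitted.

### 3.3 Error Analysis

All proofs are in Appendix B. The first result allows any likelihood and any guidance.

**Theorem 3 (Anchored EIG error bound).** *Suppose $\varepsilon_\tau$, $\eta$ and $\varsigma^2:=\operatorname{Var}\Psi_{\rm lo}$ are finite. For every $\Gamma\ge0$,*

$$\begin{aligned}
\mathbb E\operatorname{dist}\big(\hat I-\mathrm{EIG},\,[-\mathcal R_T,\mathcal M]\big)\le{}&\varepsilon_\tau\sqrt{2\mathcal J_\tau}+\frac{\varepsilon_\tau^2}2+\frac{\varsigma}{\sqrt M}+\rho\eta\sqrt{2\Lambda}\\
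&+\Lambda\rho^2\left(\frac{\Gamma+\tau}{S}+2(\varepsilon_\tau+\eta)\sqrt{\frac S\tau}+\frac{6\sqrt{S\omega D}}{\tau}+\frac8{\sqrt M}\right).
\end{aligned}\tag{6}$$

At $\tau=T$ we have $\Lambda=\mathcal M=0$. If both guidance fields are bounded by $G$, as assumed for (1), then $\mathcal J_T\le TG^2/2$, $\varepsilon_T\le2G\sqrt T$ and $\varsigma\le TG^2/4$. The error of $\hat I$ is therefore $O_p(\varepsilon_T+\mathcal R_T+M^{-1/2})$.

The larger gain comes from small $\tau$. The bound then asks only that $\varepsilon_\tau/\sqrt\tau$ be small, up to a logarithm. Consider the additive Gaussian model with whitened noise:

$$Y=F(\theta)+e,\qquad e\sim\mathcal N(0,I_d).\tag{7}$$

Assume $F$ is $L_1$-Lipschitz and its Jacobian is $L_2$-Lipschitz in operator norm.

**Proposition 4 (DPS at short and long horizons).** *In model (7), let $\hat g$ be DPS guidance with the exact denoiser $m_t(\theta_t)=\mathbb E[\theta\mid\theta_t]$. For every belief:*

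*(a) $\varepsilon_\tau\le C(L_1^2+L_2)D^{3/2}\tau$ and $\varsigma\le C\tau L_1^2D^2(1+L_1^2D\tau)$.*

*(b) If $F(\theta)=A\theta$ and $\Sigma_A:=A\operatorname{Cov}(\theta)A^\top\ne0$, then*

$$\lim_{T\to\infty}\varepsilon_T\ge\sqrt{\operatorname{tr}\Sigma_A}-\sqrt{\log\det(I+\Sigma_A)}>0.$$

Part (b) puts a floor under any guarantee expressed through $\varepsilon_T$ or $\varepsilon_T^2$. Part (a) shows that the right side of (6) has no such floor.

**Corollary 5 (No guidance bias at polynomial cost).** *In the setting of Proposition 4, take $\hat s=s$. Let $n$ be any integer with $n\ge\max\{2,D,d,L_1,L_2,\operatorname{tr}\operatorname{Cov}\theta\}$. There is a choice of parameters depending only on $n$, with $T=\Gamma=n^2$ and $n^{O(1)}$ expected evaluations, such that*

$$\mathbb E\operatorname{dist}\big(\hat I-\mathrm{EIG},[0,\mathcal M]\big)\le \frac Cn.\qquad\text{In particular,}\quad \mathbb E|\hat I-\mathrm{EIG}|\le\mathcal M_{\rm lc}+\frac Cn.$$

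The remaining term is intrinsic to the problem. Below, a simulator call returns $F(x)$ and its Jacobian at an adaptively chosen point $x$.

**Theorem 6 (The coefficient of the mode information is optimal).** *For each $D$ and each power of two $1\le K\le2^{D/2}$, there is a family $\mathcal F_K$ of models (7) with the following properties. All models share one known belief, satisfy the hypothesis of Corollary 5 with $n=O(D)$, and have $\mathcal M_{\rm lc}=\log K+o(1)$. For any randomized algorithm making at most $2^{D/6}$ expected simulator calls,*

$$\max_{\mathcal F_1}\mathbb E|\mathrm{output}-\mathrm{EIG}|+\max_{\mathcal F_K}\mathbb E|\mathrm{output}-\mathrm{EIG}|\ge\log K-o(1).$$

*The $o(1)$ terms tend to zero as $D\to\infty$, uniformly in $K$ and in the algorithm.*

Thus no subexponential algorithm can guarantee error $c\,\mathcal M_{\rm lc}+o(1)$ with $c<1$. This already fails at $K=2$.

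### 3.4 Sequential BOED Implementation

Suppose Corollary 5 applies with the same $n$ to every design in a finite pool $\Xi$. Score each design by the median of $O(\log(2|\Xi|/\alpha))$ independent runs, and select the maximizer $\hat\xi$. By Markov's and Hoeffding's inequalities, with probability at least $1-\alpha$ every score is within $4C/n$ of $[\mathrm{EIG}(\xi),\mathrm{EIG}(\xi)+\mathcal M(\xi)]$. On this event,

$$\mathrm{EIG}(\hat\xi)\ge\max_{\xi\in\Xi}\mathrm{EIG}(\xi)-\mathcal M(\hat\xi)-8C/n.$$

Since $\mathcal M$ is usually unknown, a lower estimate is also useful. We obtain one by varying the measurement noise. Use the parameters of Corollary 5 and fix $t=T$. Draw $v$ log-uniformly on $[1,n^4]$, and set $Y_v=Y+\sqrt{v-1}\,e'$ for a fresh standard Gaussian $e'$. Run (4)–(5) with DPS guidance for $Y_v$, whose noise variance is $v$.

Let $\varphi(x)$ be the projection of $(F(x)-Y_v)/\sqrt v$ onto the centered ball of radius $\sqrt d+\sqrt{2\log M}$. Define $\hat L$ as the average over $M$ replicates of

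$$2\log n\,\big(d-\langle\varphi(X_0),\varphi(X_\nu)\rangle\big).$$

**Theorem 7 (Two-sided certificate).** *In every model covered by Corollary 5,*

$$\mathbb E(\hat L-\mathrm{EIG})_++\mathbb E(\mathrm{EIG}-\hat I)_+\le C/n.$$

*If $F$ is linear and the belief is a mixture of log-concave laws with label $Z$, then also*

$$\mathbb E|\hat L-\mathrm{EIG}|\le I(Z;Y)+C/n,\qquad\mathbb E|\hat I-\hat L|\le I(Z;\theta)+C/n.$$

## 4 Examples

### 4.1 A Gaussian Benchmark

Let $\theta\sim\mathcal N(0,I_D)$ and $F(\theta)=\sqrt\lambda\,\theta$. Put $z_t=\lambda t/(1+t)$. Direct calculation gives $\hat g_t=(1+z_t)g_t^\star$ and $\mathbb E|g_t^\star|^2dt=D\,dz_t/(1+z_t)$. Consequently,

$$\varepsilon_t^2=D\big(z_t^2/2-z_t+\log(1+z_t)\big)\le D(\lambda t)^3/3.$$

For $\lambda=100$, the limiting values per coordinate are as follows.

| Quantity | Formula | Value |
|---|---|---|
| EIG | $\frac12\log(1+\lambda)$ | 2.31 |
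| DPS steering cost under exact posterior marginals | $\lambda/2+\lambda^2/4$ | 2550 |
| Denoising-loss gap with DPS guidance | $\lambda/2-\lambda^2/4$ | −2450 |
| Anchored estimator with the same guidance | $\frac12\log(1+\lambda)$ | 2.31 |

### 4.2 Beliefs with Exponentially Many Modes

Take a linear design and a mixture of $K\ge2$ log-concave laws, such as a union-of-subspaces Gaussian model. Suppose some decoder, efficient or not, recovers the label from $Y$ with error probability $p$. Fano's inequality gives $\mathcal M_{\rm lc}\le H_2(p)+p\log K$, where $H_2$ is binary entropy. The EIG is therefore computable to vanishing error at polynomial cost whenever $p\log K\to0$, even if $K$ is exponential in $D$. At the other extreme, when $Y$ says little about the label, $\hat L$ is accurate.

## 5 Discussion

**What limits accuracy.** Inaccurate guidance at high noise can be bypassed at polynomial cost. Uncertainty about which posterior mode holds the truth cannot be bypassed in general. Corollary 5 and Theorem 6 identify its worst-case price, including the constant.

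**Limitations and future directions.** The results are theoretical, and the polynomial in Corollary 5 has a large, unoptimized degree. Exact draws from the current belief are assumed, so errors inherited from earlier design rounds are not covered. Theorem 3 permits learned scores and guidance, but Proposition 4 uses the exact denoiser of the current belief. Finally, Theorem 6 uses nonlinear forward maps and does not settle the optimal error for linear ones.

## A Related Work

**Guidance error.** Geyfman et al. (2026) and Porteous et al. (2026) analyze the bias of DPS. The former also give a consistent guidance estimator that reweights conditional prior samples by their likelihoods. *Corrector-based diffusion posterior sampling* (2026) obtains a low-noise guidance error of order $\mathrm{SNR}^{-1/2}$ along its sampling schedule. Proposition 4(a) has the same order at each level, under the true joint law and with a constant independent of the prior.

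**Estimation from an exact sample.** Using the simulated parameter as a posterior sample is the basis of bidirectional Monte Carlo (Grosse et al., 2015). Brekelmans et al. (2022) apply it to mutual information, and Ao and Li (2023) to EIG gradients. Integrating displacements under a quadratic tether goes back to Frenkel and Ladd (1984). Ge et al. (2020) estimate log-concave normalizing constants from evaluations of the potential and its gradient. Doumbouya et al. (2026) give EIG bounds whose gap reflects non-Gaussianity. To our knowledge, the finite-time error bound by mode information, with no mixing between modes, and its optimality are new.

**Proof tools.** The ideal version of (4)–(5) is a proximal sampler (Lee et al., 2021), and we use the contraction theorem of Chen et al. (2022). Comparing a mixture's Dirichlet form with those of its components is standard. See Koehler et al. (2024), whose sampling guarantee uses a number of initial samples that grows with the number of modes. Lemma 9 follows the entropy method of Reeves and Pfister (2025). Theorem 6 combines a birthday argument, as in McAllester and Stratos (2020), with a hypercube encoding in the spirit of Gupta et al. (2024).

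## B Proofs for Error Analysis

### B.1 The anchored chain

The *ideal chain* replaces (5) by an exact draw from the law of $\theta_u$ given $\theta_w=X_j'$ and $Y$. By the Markov property, additionally conditioning on $\theta_t$ does not change this law. Step (4) samples $\theta_w$ given $(\theta_u,\theta_t,Y)$. The ideal chain is thus a stationary Gibbs sampler for $(\theta_u,\theta_w)$ given $(\theta_t,Y)$.

**Lemma 8 (Autocorrelation bounds).** *Fix $t$ and $w$. Let $\varphi(\theta_u)$ be a square-integrable vector, where $\varphi$ may depend on $(\theta_t,Y)$. For the ideal chain and any $\Gamma$-admissible $Z$,*

$$\mathbb E\big|\mathbb E[\varphi(\theta_u)\mid\theta_t,Y]\big|^2\le\mathbb E\langle\varphi(X_0),\varphi(X_\nu)\rangle\le\mathbb E\big|\mathbb E[\varphi(\theta_u)\mid\theta_t,Y,Z]\big|^2+\frac{\Gamma+\tau}S\,\mathbb E|\varphi(\theta_u)|^2.$$

*Proof.* Condition on $(\theta_t,Y)$ throughout, and treat one coordinate of $\varphi$ at a time. Norms and inner products are those of $L^2$.

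**Step 1 (Resolvent).** The transition operator $P\psi=\mathbb E[\mathbb E[\psi(\theta_u)\mid\theta_w]\mid\theta_u]$ is a positive self-adjoint contraction, and

$$\langle\psi,(I-P)\psi\rangle=\mathbb E\operatorname{Var}(\psi\mid\theta_w).$$

Summing the geometric series gives $R:=\mathbb EP^\nu=(I+N(I-P))^{-1}$. This operator is positive, self-adjoint and fixes constants. Hence $\langle\varphi,R\varphi\rangle\ge(\mathbb E\varphi)^2$, which is the lower bound.

**Step 2 (Gap within a component).** We use Theorem 4 of Chen et al. (2022). If the density of $X$ has Poincaré constant $c$ and $X'=X+\sqrt{\omega'}\zeta$, one step of the Gibbs sampler for $(X,X')$ contracts $\chi^2$ divergence by $(1+\omega'/c)^{-2}$. Its norm on mean-zero functions is therefore at most $c/(c+\omega')$, so

$$\mathbb E\operatorname{Var}(\psi(X)\mid X')\ge\frac{\omega'}{c+\omega'}\operatorname{Var}\psi(X).\tag{8}$$

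Given $Z$, the variable $\theta_u$ equals $(1-u/t)\theta+(u/t)\theta_t$ plus an independent Gaussian of variance $u(1-u/t)$. Poincaré constants are subadditive under convolution, so its constant is at most $\Gamma+u$. By (4), $\theta_w$ is an invertible affine function of $\theta_u+\sqrt{\omega'}\zeta$, where $\omega'=\omega(t-u)/(t-w)\ge\omega$.

Put $\kappa=\omega/(\Gamma+\tau)$ and $\Pi=\mathbb E[\cdot\mid Z]$. Since $u+\omega\le\tau$, (8) gives

$$\langle\psi,(I-P)\psi\rangle\ge\mathbb E\operatorname{Var}(\psi\mid\theta_w,Z)\ge\kappa\|\psi-\Pi\psi\|^2.$$

**Step 3 (Completing squares).** Let $\psi=R\varphi$ and $\Pi^\perp=I-\Pi$. Since $\varphi=\psi+N(I-P)\psi$, Step 2 yields

$$\langle\varphi,\psi\rangle\ge\|\Pi\psi\|^2+(1+N\kappa)\|\Pi^\perp\psi\|^2.$$

Subtracting this inequality from $2\langle\varphi,\psi\rangle$ gives

$$\begin{aligned}\langle\varphi,\psi\rangle&\le2\langle\Pi\varphi,\Pi\psi\rangle-\|\Pi\psi\|^2+2\langle\Pi^\perp\varphi,\Pi^\perp\psi\rangle-(1+N\kappa)\|\Pi^\perp\psi\|^2\\&\le\|\Pi\varphi\|^2+\frac{\|\varphi\|^2}{1+N\kappa}.\end{aligned}$$

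Finally, $N\kappa=S/(\Gamma+\tau)$. Sum over coordinates and average over $(\theta_t,Y)$. ∎

**Lemma 9 (Implementation error).** *The joint laws of all variables in one replicate, under the ideal and the implemented chains, are within total variation distance*

$$\Delta=(\varepsilon_\tau+\eta)\sqrt{S/\tau}+3\sqrt{S\omega D}/\tau.$$

*Proof.* Fix $w$ and write $b=\hat s_w(\theta_w)+\hat g_w(\theta_w;Y)$. The entropy chain rule and (2) give

$$\mathrm h(\theta_u\mid\theta_w,Y)=\frac D2\log(2\pi\mathrm e\,\omega)-\frac12\int_u^wJ_r(Y)\,dr,$$

$$\mathbb E|\theta_u-\theta_w-\omega b|^2=D\omega+\omega^2\big(\mathbb E|b-s_w^Y|^2-J_w(Y)\big).$$

The expected KL divergence of the exact reverse step from (5) is therefore

$$\frac\omega2\mathbb E|b-s_w^Y|^2+\frac12\int_{w-\omega}^w\big(J_r(Y)-J_w(Y)\big)dr.$$

Now average over $w$, whose density is $4/\tau$. The first term contributes at most $2\omega(\varepsilon_\tau+\eta)^2/\tau$. By monotonicity of $J_r(Y)$, the second contributes at most

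$$\frac{2\omega}\tau\int_{\tau/4}^{\tau/2}\big(J_{w-\omega}(Y)-J_w(Y)\big)dw\le\frac{2\omega}\tau\int_{\tau/4-\omega}^{\tau/4}\frac Dr\,dr\le\frac{16\omega^2D}{\tau^2}.$$

Under the ideal chain, each $(X_j',Y)$ has the law of $(\theta_w,Y)$. The length $\nu$ is independent with mean $N$. The KL chain rule thus bounds the total divergence by $2S(\varepsilon_\tau+\eta)^2/\tau+16S\omega D/\tau^2$. Pinsker's inequality concludes the proof. ∎

### B.2 Proof of Theorem 3

We use repeatedly that $t-u\ge t/2$, so the prefactor in $\Psi_{\rm hi}$ is at most $\Lambda$.

**Step 1 (Low noise).** Expanding the square and applying Cauchy–Schwarz gives

$$|\mathbb E\Psi_{\rm lo}-\mathcal J_\tau|\le\varepsilon_\tau\sqrt{2\mathcal J_\tau}+\varepsilon_\tau^2/2.$$

Together with (3) and the sampling error $\varsigma/\sqrt M$, this proves the case $\tau=T$. Assume now that $\tau<T$.

**Step 2 (Ideal high-noise term).** Let $\Psi^\circ$ be $\Psi_{\rm hi}$ computed with the ideal chain, the exact score and no projections. The vector $f(\theta_u)$ is standard Gaussian. For fixed $t,w$ and admissible $Z$, Lemma 8 and (2) give

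$$J_t(Y)\le\frac{\mathbb E\langle f(X_0),f(X_\nu)\rangle}{t-u}\le J_t(Y,Z)+\frac{2D(\Gamma+\tau)}{St}.$$

By (2) and the Markov property,

$$\frac12\int_\tau^T\big(J_t(Y,Z)-J_t(Y)\big)dt=I(Z;\theta_\tau\mid Y)-I(Z;\theta_T\mid Y)=I(Z;\theta_\tau\mid Y,\theta_T).$$

The density of $t$ is $1/(\Lambda t)$. Averaging over $t,w$, taking the infimum over $Z$ and using (3), we obtain

$$-\mathcal R_T\le\mathcal J_\tau+\mathbb E\Psi^\circ-\mathrm{EIG}\le\mathcal M+\Lambda D(\Gamma+\tau)/S.\tag{9}$$

**Step 3 (Projection).** A standard Gaussian satisfies $\mathbb P(|\zeta|>\sqrt D+x)\le \mathrm e^{-x^2/2}$. Integrating this tail gives $\mathbb E|\zeta-[\zeta]|^2\le2/M$.

This applies to $f(X_0)$ and, by stationarity, to $f(X_\nu)$ in the ideal chain. Squared distance to a ball is convex, so the same bound holds for $\sqrt{t-u}\,s_t=\mathbb E[f(\theta_u)\mid\theta_t]$. All three vectors have second moment at most $D$. Inserting the projections therefore changes the mean by at most $4\Lambda\sqrt{2D/M}$.

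**Step 4 (Approximate score and chain).** We have $\big||[x]|^2-|[x']|^2\big|\le2\rho|x-x'|$. Replacing $s_t$ by $\hat s_t$ thus changes the mean by at most

$$\rho\int_\tau^T\sqrt{2/t}\;\mathbb E|\hat s_t-s_t|\,dt\le\rho\eta\sqrt{2\Lambda}.$$

The chain-dependent part of $\Psi_{\rm hi}$ has absolute value at most $\Lambda\rho^2$. By Lemma 9, using the implemented chain changes its mean by at most $2\Lambda\rho^2\Delta$.

**Step 5 (Sampling).** Since $\Psi_{\rm hi}\in[-2\Lambda\rho^2,\Lambda\rho^2]$,

$$\mathbb E|\hat I-\mathbb E\hat I|\le\big(\varsigma+\tfrac32\Lambda\rho^2\big)/\sqrt M.$$

Add these errors to (9). Using $\sqrt D\le D\le\rho^2$ and $4\sqrt2+\frac32\le8$ gives (6). ∎

### B.3 Proof of Proposition 4

**Part (a).** Fix $t$ and abbreviate $m=m_t(\theta_t)$. Define

$$U=\theta-m,\quad V=F(\theta)-F(m),\quad \Sigma_t=\operatorname{Cov}(\theta\mid\theta_t),\quad Q=\Sigma_tF'(m)^\top.$$

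Tweedie's formula and $\nabla m_t=\Sigma_t/t$ give

$$tg_t^\star=\mathbb E[U\mid\theta_t,Y],\qquad t\hat g_t=Q(V+e).$$

Since $U=\mathbb E[W_t\mid\theta_t]-W_t$, we have $\mu:=\|U\|_{L^{16}}\le C\sqrt{Dt}$. Also $|V|\le L_1|U|$ and $|V-F'(m)U|\le L_2|U|^2/2$.

Reveal the observation gradually through $O_r=rV+\beta_r$, $0\le r\le1$, where $\beta$ is an independent Brownian motion with $\beta_1=e$. Let $\mathbb E_r$ condition on $\theta_t$ and $O_{[0,r]}$. Then $\mathbb E_0U=0$. Given $\theta_t$, the endpoint $O_1$ is sufficient for the path, so $\mathbb E_1U=tg_t^\star$.

We use the filtering equations (Liptser and Shiryaev, 2001, Chapters 7–8). The process $B_r=O_r-\int_0^r\mathbb E_aV\,da$ is a Brownian motion, and

$$d\,\mathbb E_r\Phi=\operatorname{Cov}_r(\Phi,V)\,dB_r$$

for each vector or matrix $\Phi(\theta,\theta_t)$ with all moments finite. The Burkholder–Davis–Gundy inequality, whose constants are dimension-free, and Cauchy–Schwarz imply

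$$\|\mathbb E_r\Phi-\mathbb E_0\Phi\|_{L^p}\le C\|\Phi\|_{L^{2p}}\|V\|_{L^{2p}},\qquad p\in\{2,4\}.\tag{10}$$

The same equations give

$$t(g_t^\star-\hat g_t)=\int_0^1\big(\operatorname{Cov}_r(U,V)-Q\big)dB_r-Q\int_0^1\mathbb E_rV\,dr.\tag{11}$$

Decompose the integrand as

$$\operatorname{Cov}_r(U,V)-Q=(\mathbb E_r-\mathbb E_0)[UV^\top]+\mathbb E_0\big[U(V-F'(m)U)^\top\big]-(\mathbb E_rU)(\mathbb E_rV)^\top.$$

In $L^2$, the first term is at most $CL_1^2\mu^3$ by (10) with $p=2$. The second is at most $L_2\mu^3/2$. The third is at most $CL_1^2\mu^3$, because (10) with $p=4$ gives $\|\mathbb E_rU\|_{L^4}\le CL_1\mu^2$.

Since $\|Q\|_{L^8}\le L_1\mu^2$, the last term of (11) is at most $L_1^2\mu^3$ in $L^2$. Itô's isometry now yields

$$\mathbb E|g_t^\star-\hat g_t|^2\le C(L_1^2+L_2)^2D^3t.$$

Integration over $(0,\tau)$ bounds $\varepsilon_\tau$. Next, $e$ is independent of $Q$, so $\|Qe\|_{L^4}\le C\|Q\|_{L^4}$. Hence $\|\hat g_t\|_{L^4}\le CL_1D(1+L_1\sqrt{Dt})$. The bound on $\varsigma$ follows from $\varsigma\le\frac\tau2\sup_{t\le\tau}\|\hat g_t\|_{L^4}^2$.

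**Part (b).** Here $t\hat g_t=\Sigma_tA^\top(AU+e)$, so $\mathbb E|\hat g_t|^2\ge\mathbb E|A\Sigma_t|^2/t^2$. In the time variable $1/t$, the filtering equation shows that $m_t(\theta_t)$ is a martingale with diffusion coefficient $\Sigma_t$, running from $\mathbb E\theta$ to $\theta$. By Itô's isometry,

$$\int_0^\infty\mathbb E|A\Sigma_t|^2\,\frac{dt}{t^2}=\operatorname{tr}\Sigma_A.$$

On the other hand, (3) and the Gaussian maximum-entropy bound give $\int_0^\infty\mathbb E|g_t^\star|^2dt\le2\,\mathrm{EIG}\le\log\det(I+\Sigma_A)$. The triangle inequality proves the claim. ∎

### B.4 Proof of Corollary 5

Choose

$$T=\Gamma=n^2,\qquad S=n^5,\qquad\tau=n^{-18},\qquad\omega=n^{-48},\qquad M=n^6.$$

The expected number of evaluations is $O(n^{59})$. The Gaussian channel bound

$$I(X;X+\sqrt v\,\zeta)\le\operatorname{tr}\operatorname{Cov}(X)/(2v)\tag{12}$$

gives $\mathcal R_T\le I(\theta;\theta_T)\le1/(2n)$ and $\mathcal J_\tau\le\mathrm{EIG}\le n^3/2$. Proposition 4 gives $\varepsilon_\tau=O(n^{-29/2})$ and $\varsigma=O(n^{-14})$, while $\eta=0$.

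Each of the four terms in parentheses in (6) is $O(n^{-3})$, and $\Lambda\rho^2=O(n\log n)$. The right side of (6), plus $\mathcal R_T$, is therefore $O(1/n)$. ∎

### B.5 Proof of Theorem 6

**Step 1 (Models).** Let $\theta$ be uniform on $\{\pm1\}^D$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$. For a map $\pi:\{\pm1\}^D\to\{\pm1\}^D$, put

$$F_\pi(x)=\sqrt D\sum_{z\in\{\pm1\}^D}\chi(|x-z|^2)\,\pi(z).$$

The summands have disjoint supports. Thus $L_1,L_2=O(D)$, and one value of $\pi$ suffices to answer a simulator call. Let $\mathcal F_K$ consist of the models in which every attained value of $\pi$ has exactly $K$ preimages.

The sign of $Y_i$ differs from $\pi(\theta)_i$ with probability at most $\mathrm e^{-D/2}$. Hence $H(\pi(\theta)\mid Y)\le DH_2(\mathrm e^{-D/2})=o(1)$, and

$$\mathrm{EIG}=D\log2-\log K-o(1),\qquad H(\theta\mid Y)=\log K+o(1).$$

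A log-concave law with finite support is a point mass. Therefore $\mathcal M_{\rm lc}=H(\theta\mid Y)$.

**Step 2 (Indistinguishability).** Choose the model uniformly from $\mathcal F_K$. Suppose $i$ distinct queries have returned distinct values. By permutation symmetry, a new query repeats an earlier value with probability $i(K-1)/(2^D-i)$. Otherwise its answer is uniform among the unseen values, just as for a uniform model in $\mathcal F_1$.

The two experiments can therefore be coupled to agree on the first $q=\lfloor2^{D/5}\rfloor$ calls, except with probability $q^2K/2^D\le2^{-D/10}$. By Markov's inequality, the algorithm exceeds $q$ calls with probability at most $2^{-D/30}$. Its two output laws are thus within total variation distance $2\cdot2^{-D/30}$.

**Step 3 (Risk).** Let $\Phi=\min\{|\mathrm{output}-D\log2|,\log K\}$. On $\mathcal F_1$, the absolute error is at least $\Phi-o(1)$. On $\mathcal F_K$, it is at least $\log K-\Phi-o(1)$. Since $0\le\Phi\le D$, Step 2 shows that the two means of $\Phi$ differ by $o(1)$. Adding the two bounds proves the theorem. ∎

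### B.6 Proof of Theorem 7

The bound on $\mathbb E(\mathrm{EIG}-\hat I)_+$ is contained in Corollary 5.

**Step 1 (Reduction to the ideal chain).** After whitening, $Y_v$ has forward map $F/\sqrt v$, whose smoothness constants are no larger than those of $F$. Proposition 4 and Lemma 9 therefore give $\Delta=O(n^{-3})$ uniformly in $v$. Since $|\varphi|^2=O(n)$, implementation and sampling together contribute $O(n^{-2}\log n)$. It suffices to bound the mean $L^\circ$ of one ideal replicate.

**Step 2 (Information identity).** The vector $e_v=(F(\theta)-Y_v)/\sqrt v$ is standard Gaussian, and

$$\|\varphi(\theta_u)-e_v\|_{L^2}\le L_1\sqrt{D\tau}+\sqrt{2/M}=O(n^{-3}).$$

We may thus replace $\varphi(\theta_u)$ by $e_v$ inside both conditional expectations of Lemma 8, at a cost of $O(n^{-5/2})$. The last term of that lemma is $O(n^{-2})$.

If $(\theta,U)$ is independent of the measurement noise, the I-MMSE identity (Guo et al., 2005) states that

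$$\ell(U):=\frac12\int_1^{n^4}\Big(d-\mathbb E\big|\mathbb E[e_v\mid Y_v,U]\big|^2\Big)\frac{dv}v=I(\theta;Y\mid U)-I(\theta;Y_{n^4}\mid U).$$

The first term on the right equals $\mathrm{EIG}-I(U;Y)$. The second lies in $[0,1/(2n)]$ by (12).

**Step 3 (The two bounds).** The lower inequality of Lemma 8 gives

$$L^\circ\le\ell(\theta_T)+C/n\le\mathrm{EIG}+C/n.$$

This proves the first assertion.

In the linear mixture case, $\theta$ given $(Y_v,Z)$ is log-concave, so $Z$ is $T$-admissible for every $v$. Moreover, (12) gives

$$I(\theta_T,Z;Y)\le I(Z;Y)+I(\theta_T;\theta\mid Z)\le I(Z;Y)+1/(2n).$$

The upper inequality of Lemma 8 now yields

$$L^\circ\ge\ell(\theta_T,Z)-C/n\ge\mathrm{EIG}-I(Z;Y)-C/n.$$

This bounds $\mathbb E|\hat L-\mathrm{EIG}|$. Corollary 5 gives $\mathbb E|\hat I-\mathrm{EIG}|\le I(Z;\theta\mid Y)+C/n$. Adding the two bounds and using $I(Z;Y)+I(Z;\theta\mid Y)=I(Z;\theta)$ completes the proof. ∎
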